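# ON Z-TRANSFORMATIONS AND THE RIGIDITY OF SEMIDEFINITE APPROXIMATIONS TO COPOSITIVE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gowda showed that if $A$ has the $\mathbf Z$-property on a cone $\mathcal C\subseteq\mathbb R^n$, then $X\mapsto A^TX+XA$ has the $\mathbf Z$-property on the copositive cone of $\mathcal C$. This gives a copositive form of Lyapunov's theorem. We ask which semidefinite representable cones can take the place of the copositive cone. Suppose that $\mathcal C$ is proper and has the cone of complex positive semidefinite matrices of order $128$ as a retract; for example, $\mathcal C$ may be a real semidefinite cone of order at least $256$. We prove that the only closed convex cones that can be used are $\{0\}$, $\mathcal S^n_+$, $-\mathcal S^n_+$, and $\mathcal S^n$. No bound is placed on the size of the representation, and there is a corresponding result for forms of every degree $d\ge2$. Consequently, a system of semidefinite nonnegativity certificates in such a degree that is defined on all semidefinite cones and respects all cone-preserving linear maps certifies only ordinary sums of squares. If only sums of congruences have to be respected, then the strongest quadratic system on real semidefinite cones is the Kronecker product relaxation.

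**Key words.** Copositive and completely positive cones, $\mathbf Z$-transformation, Lyapunov and Stein transformations, Spectrahedral shadow, Positive map, Sum of squares.

**AMS subject classifications.** 15B48, 14P10, 34D20, 90C22.

## 1. Introduction

Let $K$ be a closed convex cone in a finite dimensional real inner product space, with dual $K^*$. A linear transformation $L$ has the *$\mathbf Z$-property* on $K$, written $L\in\mathbf Z(K)$, if
$$x\in K,\quad y\in K^*,\quad \langle x,y\rangle=0\quad\Rightarrow\quad\langle L(x),y\rangle\le0 .$$
We write $L\in\Pi(K)$ if $L(K)\subseteq K$. On the space $\mathcal S^n$ of real symmetric matrices, the Lyapunov and Stein transformations of $A\in\mathbb R^{n\times n}$ are
$$L_A(X)=AX+XA^T\quad\text{and}\quad S_A(X)=X-AXA^T.$$

A proper cone $\mathcal C\subseteq\mathbb R^n$ determines the copositive cone $\mathcal E=\{X\in\mathcal S^n:x^TXx\ge0\ \forall x\in\mathcal C\}$ and the completely positive cone $\mathcal K=\mathcal E^*$. Gowda [8] proved that the implication
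$$A\in\mathbf Z(\mathcal C)\ \Rightarrow\ L_{A^T}\in\mathbf Z(\mathcal M)\tag{1.1}$$
holds for $\mathcal M=\mathcal E$. He deduced that, for a positive stable $A\in\mathbf Z(\mathcal C)$, the solution of $A^TX+XA=Y$ is strictly copositive whenever $Y$ is. Lyapunov's original theorem corresponds to $\mathcal M=\mathcal S^n_+$.

In computations, $\mathcal E$ is replaced by a *spectrahedral shadow*, that is, a linear image of the feasible set of a linear matrix inequality. For the nonnegative orthant, the usual choice is the cone of sums of positive semidefinite and nonnegative matrices, whose dual is the doubly nonnegative cone. This choice is larger than $\mathcal S^n_+$ and still satisfies (1.1). Several analogues have been proposed for other cones; see [1], [4], [14]. It is natural to ask whether every reasonable cone $\mathcal C$ admits an analogue with these two properties.

We show that the answer is negative for large semidefinite cones. Let $\mathcal C$ be a real semidefinite cone of order at least $256$ or, more generally, a proper cone having the complex semidefinite cone of order $128$ as a retract. For a closed convex cone $\mathcal M\subseteq\mathcal S^n$ that is a spectrahedral shadow, the following are equivalent (Theorem 5.3):

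(i) $L_{A^T}\in\mathbf Z(\mathcal M)$ for all $A\in\mathbf Z(\mathcal C)$.

(ii) $S_{A^T}\in\mathbf Z(\mathcal M)$ for all $A\in\Pi(\mathcal C)$.

(iii) $\mathcal M$ is one of $\{0\}$, $\mathcal S^n_+$, $-\mathcal S^n_+$, $\mathcal S^n$.

Thus, over these cones, Lyapunov's theorem is the only nontrivial semidefinite instance of Gowda's theorem. Theorem 5.2 gives the corresponding result for forms of every degree $d\ge2$.

This has a consequence for polynomial optimization. The linear forms nonnegative on a semidefinite representable cone make up another such cone, and this construction respects every cone-preserving linear map. Theorem 6.1 shows that nothing similar exists in degree $d\ge 2$. A system of semidefinite certificates that covers all semidefinite cones and respects these maps certifies only sums of squares, so it makes no use of the constraint. Useful systems do exist if only maps of the form $X\mapsto\sum G_iXG_i^T$ have to be respected. Theorem 6.3 identifies the strongest one in degree two. It consists of the positive semidefinite forms together with Anstreicher's Kronecker product constraints [1].

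The closest earlier results concern individual cones. Scheiderer [16] proved that the cone of nonnegative forms is a spectrahedral shadow only when it consists of sums of squares. Non-representability was subsequently proved for separable matrices outside small dimensions by Fawzi [7], for copositive matrices of order at least five by Bodirsky, Kummer and Thom [3], and for copositive cones over symmetric cones of rank at least five by Nishijima [13]. These results leave room for invariant approximations. Failures of invariance for one particular approximation, Parrilo's hierarchy over the orthant, appear in [5] and [11]. Our theorem applies to all spectrahedral shadows, of any size and however weak as approximations.

The proof has three steps. First, Scheiderer's local argument shows that an invariant spectrahedral shadow is also invariant under averages of congruences in which the average is only required to be nonnegative on squares. Next, by alternating such averages with positive maps, we obtain a product of nonnegative quantities whose average is negative. This step uses ideas from entanglement theory [6], [9], [10]. Finally, the negative average allows us to run certain semigroups backwards, which turns the $\mathbf Z$-property into the Lyapunov-like property. These steps occupy Sections 3, 4, and 5. Section 2 contains background material, and Section 6 treats systems of certificates.

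## 2. Preliminaries

A closed convex cone is *proper* if it is pointed and has nonempty interior. We write $\mathcal H^m$ for the real space of complex Hermitian matrices of order $m$, and $\mathcal H^m_+$ for its positive semidefinite cone. Matrix units are denoted by $E_{ij}$, and $\mathrm{Ad}_g(X):=gXg^*$. A linear map between spaces with specified cones is *positive* if it takes the first cone into the second.

Let $\mathcal F_d(V)$ be the space of forms of degree $d$ on a real vector space $V$. Elements of the dual of a cone in $\mathcal F_d(V)$ are regarded as linear functionals. For a linear map $A$ on $V$, put
$$(D_Af)(x):=\langle\nabla f(x),Ax\rangle,\qquad\text{so that}\qquad e^{tD_A}f=f\circ e^{tA}.$$
Under the identification $\mathcal F_2(\mathbb R^n)=\mathcal S^n$, we have $D_A=L_{A^T}$.

For proper cones, the following fact is due to Schneider and Vidyasagar [17].

**Proposition 2.1.** *For a closed convex cone $K$, we have $L\in\mathbf Z(K)$ if and only if $e^{-tL}K\subseteq K$ for all $t\ge0$.*

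*Proof.* Sufficiency follows by differentiating at $t=0$. For necessity, let $\dot x=-Lx$ with $x(0)\in K$. Let $p$ be the point of $K$ nearest to $x$, and put $y=p-x$. Then $y\in K^*$ and $\langle p,y\rangle=0$, so
$$\tfrac12\tfrac{d}{dt}\|y\|^2=\langle y,Lp\rangle-\langle y,Ly\rangle\le\|L\|\,\|y\|^2 .$$
Gronwall's inequality gives $y=0$. ∎

A *spectrahedral shadow* is a linear image of $\mathcal S^r_+\cap\mathcal L$, where $r$ is arbitrary and $\mathcal L$ is an affine subspace of $\mathcal S^r$. We call a closed convex cone that is a spectrahedral shadow a *shadow cone*. If a convex cone is a spectrahedral shadow, then its dual and its closure are shadow cones; see [15].

A cone $K$ is a *retract* of a cone $\mathcal C$ if there are positive linear maps $\iota$, from the space of $K$ to that of $\mathcal C$, and $\pi$, in the opposite direction, with $\pi\iota=\mathrm{id}$. This relation is transitive. Principal submatrices and diagonals show that $\mathcal H^k_+$ and $\mathbb R^k_+$ are retracts of $\mathcal H^m_+$ for $k\le m$. Also, $\mathcal H^m_+$ is a retract of $\mathcal S^{2m}_+$, by
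$$\iota(X+iY)=\begin{bmatrix}X&-Y\\Y&X\end{bmatrix},\qquad \pi=\tfrac12\mathrm{Ad}_{[I\ \ iI]} .$$

We say that a cone of forms $\mathcal M$ is *projection invariant over $\mathcal C$* if $f\circ P\in\mathcal M$ for every $f\in\mathcal M$ and every idempotent $P\in\Pi(\mathcal C)$.

**Proposition 2.2.** *Let $\mathcal M$ be a shadow cone that is projection invariant over $\mathcal C$, and let $K$ be a retract of $\mathcal C$. Then*
$$\mathcal M|_K:=\{f\circ\iota:f\in\mathcal M\}=\{h:h\circ\pi\in\mathcal M\},$$
*and this is a shadow cone that is projection invariant over $K$.*

*Proof.* The two sets agree because $\pi\iota=\mathrm{id}$ and $\iota\pi$ is a positive idempotent. The first is a spectrahedral shadow and the second is closed. If $P\in\Pi(K)$ is idempotent, then so is $\iota P\pi\in\Pi(\mathcal C)$, and $h\circ P\circ\pi=(h\circ\pi)\circ(\iota P\pi)$. ∎

The next result is Scheiderer's argument [16], in the form that we need.

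**Proposition 2.3.** *Let $\mathcal P$ be a spectrahedral shadow in a finite dimensional space of polynomials on $\mathbb R^N$, and suppose that its elements are nonnegative on $\mathbb R^N$. If $p$ is a form and $p(\,\cdot-x_0)\in\mathcal P$ for every $x_0\in\mathbb R^N$, then $p$ is a sum of squares of forms.*

*Proof.* Write $\mathcal P=\{p_Y:Y\in\mathcal S^r_+\cap\mathcal L\}$, with $p_Y$ linear in $Y$. Passing to a face of $\mathcal S^r_+$, we may assume that $\mathcal L$ contains a positive definite matrix. By semidefinite duality, for each $x$ there are a matrix $R(x)$ and a real number $c(x)$ such that
$$p_Y(x)=\operatorname{tr}\big(YR(x)R(x)^T\big)+c(x)^2\qquad\text{for all }Y\in\mathcal L .$$
This condition on $(x,R,c)$ is semialgebraic. Hence $R$ and $c$ can be chosen to be semialgebraic functions of $x$, and they are then analytic near some point $x_0$; see [2].

Choose $Y\in\mathcal S^r_+\cap\mathcal L$ with $p_Y=p(\,\cdot-x_0)$. Then
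$$p(y)=\|Y^{1/2}R(x_0+y)\|_F^2+c(x_0+y)^2$$
is a sum of squares of functions analytic near $y=0$. Comparing the terms of lowest degree proves the assertion. ∎

## 3. An automatic invariance property

A *pseudo-expectation of order $d$* in real variables $z$ is a linear functional $\mathbf E$ on the polynomials of degree at most $2d$ such that $\mathbf E[q^2]\ge0$ whenever $\deg q\le d$. We do not require $\mathbf E[1]=1$. We extend $\mathbf E$ linearly to polynomials with complex or vector coefficients. A complex variable is treated as a pair of real variables.

**Theorem 3.1.** *Let $\mathcal M\subseteq\mathcal F_d(\mathcal H^{2k})$ be a shadow cone that is projection invariant over $\mathcal H^{2k}_+$. Let $\mathcal N=\mathcal M|_{\mathcal H^k_+}$ be its restriction to the leading block, and let $f\in\mathcal N$. Then:*

(a) *$f\circ\Psi\in\mathcal N$ for every positive map $\Psi$ on $\mathcal H^k$.*

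(b) *$\mathbf E[f\circ\mathrm{Ad}_{G(z)}]\in\mathcal N$ for every pseudo-expectation $\mathbf E$ of order $d$ and every real affine map $z\mapsto G(z)\in\mathbb C^{k\times k}$.*

*Proof.* Partition $Z\in\mathcal H^{2k}$ into blocks $Z_{ij}$ of order $k$. By Proposition 2.2, the form $\hat f(Z)=f(Z_{11})$ belongs to $\mathcal M$.

(a) The maps $P_1(Z)=Z_{11}\oplus\Psi(Z_{11})$ and $P_2(Z)=Z_{22}\oplus Z_{22}$ are positive idempotents, and $\hat f(P_2P_1Z)=f(\Psi(Z_{11}))$.

(b) Fix $\lambda\in\mathcal N^*$. For every $g\in\mathbb C^{k\times k}$, the matrices
$$U_g=\begin{bmatrix}I&0\\g&0\end{bmatrix},\qquad V_g=\begin{bmatrix}0&0\\-g&I\end{bmatrix},\qquad W=\begin{bmatrix}I&I\\0&0\end{bmatrix}$$
are idempotent, so the corresponding congruences are positive idempotents. For $F\in\mathcal M$, define
$$p_F(g):=\lambda\big(X\mapsto F(U_g(X\oplus0)U_g^*)\big).$$
The form in parentheses belongs to $\mathcal N$, so $p_F$ is a nonnegative polynomial. The set $\mathcal P=\{p_F:F\in\mathcal M\}$ is a linear image of $\mathcal M$, hence a spectrahedral shadow.

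Let $p(g)=\lambda(f\circ\mathrm{Ad}_g)$, a form of degree $2d$. For each $g_0$, the form $F=\hat f\circ\mathrm{Ad}_W\circ\mathrm{Ad}_{V_{g_0}}$ belongs to $\mathcal M$. Since $WV_{g_0}U_g=(g-g_0)\oplus0$, we have $p_F(g)=p(g-g_0)$. By Proposition 2.3, $p$ is a sum of squares of forms of degree $d$. Therefore
$$\lambda\big(\mathbf E[f\circ\mathrm{Ad}_{G(z)}]\big)=\mathbf E[p(G(z))]\ge0 .$$
As $\mathcal N$ is a closed convex cone, (b) follows. ∎

## 4. A product of positive maps with negative average

We identify $\mathcal H^a\otimes\mathcal H^b$ with the Hermitian operators on $\mathbb C^a\otimes\mathbb C^b$. Transposition in the right factor is denoted by $\Gamma$. In tensor products of such operators, the left factors are grouped together, and so are the right factors.

A linear map $\Lambda:\mathcal H^a\otimes\mathcal H^b\to\mathcal H^{a'}\otimes\mathcal H^{b'}$, extended complex linearly, has the Choi matrix
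$$J(\Lambda)=\sum_{p,q}\Lambda(E_{pq})\otimes E_{pq},$$
regarded as an operator on $(\mathbb C^{a'}\otimes\mathbb C^a)\otimes(\mathbb C^{b'}\otimes\mathbb C^b)$. We call $\Lambda$ a *PPT map* (for positive partial transpose) if $J(\Lambda)\succeq0$ and $J(\Lambda)^\Gamma\succeq0$.

Let $\omega_j$ be the orthogonal projection onto the span of $\sum_ie_i\otimes e_i$ in $\mathbb C^j\otimes\mathbb C^j$, and put $\omega_j'=I-\omega_j$. Let $F_j$ be the operator interchanging the two factors. Its eigenvalues are $\pm1$, and $\omega_j^\Gamma=F_j/j$.

The matrix $\rho$ in the next proof is of the kind used by Huber, Lancien, Lami and Müller-Hermes [10]. The use of PPT maps to exploit a nonpositive partial transpose comes from [6], and the idea of accumulating small gains by repetition comes from [9].

**Lemma 4.1.** *There is a finite sequence of linear maps between spaces $\mathcal H^a\otimes\mathcal H^b$, with $a,b\le20$, such that:*

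(i) *Each map is either PPT or of the form $\mathrm{id}\otimes\Psi$, where $\Psi$ is positive and $\Psi(I)$ is a positive multiple of $I$.*

(ii) *The composition acts on $\mathcal H^1\otimes\mathcal H^1=\mathbb R$ and takes $1$ to a negative number.*

*Proof.* Write $[x,y]=x\omega_2+y\omega_2'$. We first construct three maps whose composition takes $[x,y]$ to $c\,[\mu x,y]$, for constants $c>0$ and $\mu>1$.

*First map.* On $\mathbb C^{10}\otimes\mathbb C^{10}$, let
$$\rho=\omega_2\otimes\omega_5+\omega_2'\otimes\omega_5'\succeq0 .$$
Its trace is $73$. The eigenvalues of $\rho^\Gamma$ are
$$\frac{st}{10}+\Big(1-\frac s2\Big)\Big(1-\frac t5\Big),\qquad s,t=\pm1,$$
and these are positive. Our first map is $W\mapsto W\otimes\rho^\Gamma$, from $\mathcal H^2\otimes\mathcal H^2$ to $\mathcal H^{20}\otimes\mathcal H^{20}$. Its Choi matrix is the tensor product of $\rho^\Gamma$ and two positive semidefinite matrices, one acting only on left factors and one only on right factors. Thus it is PPT.

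*Second map.* On $\mathcal H^5$, let $\phi(Y)=4\operatorname{tr}(Y)I-Y$. We check the well-known fact that $\mathrm{id}_4\otimes\phi$ is positive on $\mathcal H^{20}$. A vector in $\mathbb C^4\otimes\mathbb C^5$ can be written as $\xi=\sum_{i=1}^4u_i\otimes v_i$ with orthonormal $v_i$. The Cauchy–Schwarz inequality gives
$$\xi\xi^*\preceq4\sum_iu_iu_i^*\otimes v_iv_i^*\preceq4\sum_iu_iu_i^*\otimes I,$$
which says that $(\mathrm{id}_4\otimes\phi)(\xi\xi^*)\succeq0$. Also, $\phi(I)=19I$.

Our second map applies $\mathrm{id}_4\otimes\phi$ to the right factor. It takes $W\otimes\rho^\Gamma$ to $W\otimes R$, where $R=(\mathrm{id}\otimes\phi)(\rho^\Gamma)$. The map $\phi$ multiplies traces by $19$ and commutes with transposition. Moreover, $F_{10}^\Gamma=10\,\omega_2\otimes\omega_5$ and $(\mathrm{id}\otimes\phi)(\omega_5)=\frac45I-\omega_5$. Hence
$$\operatorname{tr}R=19\cdot73=1387,\qquad \operatorname{tr}(F_{10}R)=10\Big(\frac45-1\Big)=-2.\tag{4.1}$$

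*Third map.* Define $\Lambda:\mathcal H^{20}\otimes\mathcal H^{20}\to\mathcal H^2\otimes\mathcal H^2$ by
$$\Lambda(Z)=\operatorname{tr}\big[(\omega_2\otimes(8I-F_{10}))Z\big]\,\omega_2+\tfrac83\operatorname{tr}\big[(\omega_2'\otimes I)Z\big]\,\omega_2' .$$
Then
$$J(\Lambda)=\omega_2\otimes\omega_2\otimes(8I-F_{10})+\tfrac83\,\omega_2'\otimes\omega_2'\otimes I\succeq0 .$$
The eigenvalues of $J(\Lambda)^\Gamma$ are
$$\frac{st}4(8-10e)+\frac83\Big(1-\frac s2\Big)\Big(1-\frac t2\Big),\qquad s,t=\pm1,\quad e\in\{0,1\}.$$
For $st=-1$, for $s=t=1$, and for $s=t=-1$, this expression equals $\frac52e$, $\frac83-\frac52e$, and $8-\frac52e$, respectively. Thus $\Lambda$ is PPT.

By (4.1), the three maps together take $[x,y]$ to $[11098x,\,11096y]$, as required.

Now begin with the PPT map $1\mapsto I=[1,1]$. Repeat the three maps until the result $[x,y]$ satisfies $x>3y>0$. Next apply $Y\mapsto\operatorname{tr}(Y)I-Y$, which is positive and unital on $\mathcal H^2$, to the right factor. This gives
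$$\Big[\frac{3y-x}2,\ \frac{x+y}2\Big],$$
whose first coordinate is negative. Repeat the three maps again until the trace becomes negative. Finally apply the trace, which is a PPT map. ∎

**Lemma 4.2.** *Let $\Lambda:\mathcal H^a\otimes\mathcal H^b\to\mathcal H^{a'}\otimes\mathcal H^{b'}$ be such that $J(\Lambda)$ and $J(\Lambda)^\Gamma$ are positive definite. For every $d\ge2$, there is a pseudo-expectation $\mathbf E$ of order $d$ in $(g,h)\in\mathbb C^{a'\times a}\times\mathbb C^{b'\times b}$ such that:*

(i) *$\mathbf E$ is invariant under $(g,h)\mapsto(e^{i\theta}g,e^{i\varphi}h)$ for all real $\theta,\varphi$.*

(ii) *$\mathbf E[hYh^*]=\operatorname{tr}(Y)I$ for all $Y\in\mathcal H^b$.*

(iii) *$\mathbf E[\mathrm{Ad}_g\otimes\mathrm{Ad}_h]=\Lambda$.*

*Proof.* Denote the entries of $g$ and $h$ by $g_\mu$ and $h_\nu$. Let $\gamma$ be the expectation under which these are independent standard complex Gaussians. For $\kappa>0$, define $\mathbf E$ on monomials of degree at most four as follows:

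- $\mathbf E[g_\mu h_\nu\bar g_{\mu'}\bar h_{\nu'}]=J(\Lambda)_{\mu\nu,\mu'\nu'}$.
- $\mathbf E=\kappa\gamma$ on constants, on quartic monomials in $g,\bar g$ alone, and on quartic monomials in $h,\bar h$ alone.
- $\mathbf E=\gamma$ on all other monomials.

This functional is real on real polynomials and satisfies (i)–(iii).

Consider the Hermitian form $\mathbf E|q|^2$ on polynomials of degree at most two. Monomials of different weights under the action in (i) are orthogonal. In the weights $\pm(1,1)$ and $\pm(1,-1)$, the Gram matrices are $J(\Lambda)$, $J(\Lambda)^\Gamma$, and their transposes. In the other nonzero weights, they are positive multiples of Gaussian Gram matrices. All of these are positive definite.

The space of weight zero is spanned by three groups of monomials: $1$, the $g_\mu\bar g_{\mu'}$, and the $h_\nu\bar h_{\nu'}$. The three diagonal blocks of its Gram matrix are $\kappa$ times fixed positive definite matrices, while the other blocks do not depend on $\kappa$. Hence the whole form is positive definite for large $\kappa$.

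Higher orders are obtained by a standard extension. Suppose that $\mathbf E$ is defined through degree $2r$ and is positive definite on polynomials of degree at most $r$. Set $\mathbf E=0$ on forms of degree $2r+1$ and $\mathbf E=\kappa'\gamma$ on forms of degree $2r+2$. In the enlarged Gram matrix, only the new diagonal block depends on $\kappa'$, and it is $\kappa'$ times a positive definite matrix. Positive definiteness is therefore retained for large $\kappa'$, and so are (i)–(iii). ∎

When pseudo-expectations $\mathbf E_1,\dots,\mathbf E_L$ act on disjoint sets of variables, their *product* is the functional obtained by applying them successively.

**Theorem 4.3.** *Let $d\ge2$. There are linear maps $\Phi_1,\dots,\Phi_L$ on $\mathcal H^{22}$ and $\Psi_1,\dots,\Psi_L$ on $\mathcal H^{20}$ with the following properties.*

(a) *For each $l$, either $\Phi_l$ and $\Psi_l$ are both fixed positive maps, or they are both congruences by matrices depending affinely on real variables $z_l$. The sets of variables are disjoint, and each carries a pseudo-expectation $\mathbf E_l$ of order $d$.*

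(b) *$\Phi_L\cdots\Phi_1(E_{11})=\alpha E_{11}$ and $\Psi_L\cdots\Psi_1(E_{11})=\beta E_{11}$ for polynomials $\alpha$ and $\beta$.*

(c) *The product $\mathbf E$ of the $\mathbf E_l$ satisfies $\mathbf E[\alpha^{d-1}\beta]<0$.*

*Proof.* We use maps between matrix spaces of varying orders, bounded by $22$ on the left and $20$ on the right. Compression to a leading block and padding with zeros turn these into maps on $\mathcal H^{22}$ and $\mathcal H^{20}$. Put $p=d-1$.

Take the sequence of Lemma 4.1, and add a small positive multiple of the identity to the Choi matrix of each of its PPT steps. By continuity, the composition still takes $1$ to a negative number. Replace each PPT step by $\mathrm{Ad}_g\otimes\mathrm{Ad}_h$, using new variables $(g,h)$ and the pseudo-expectation of Lemma 4.2.

On the left, the resulting composition takes $1$ to $|\zeta|^2$, where the complex scalar $\zeta$ is the product of the matrices $g$. On the right, it takes $1$ to a polynomial $b$. We call this sequence a *round*.

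By Lemma 4.2(ii), each averaged step on the right takes $I$ to a positive multiple of $I$. Thus $\mathbf E[b]>0$, and we rescale one pseudo-expectation so that $\mathbf E[b]=1$. Parts (iii) and (i) of that lemma give
$$\sigma:=\mathbf E[|\zeta|^2b]<0,\qquad \mathbf E[\zeta^j\bar\zeta^{\,l}b]=0\quad(j\ne l,\ \ 0\le j,l\le p).\tag{4.2}$$
All these polynomials have degree at most $2d$ in each pair $(g,h)$.

Now take $N$ rounds in disjoint variables, with outputs $(\zeta_i,b_i)$. For a real constant $c$, set
$$S=N^{-1/2}\sum_{i=1}^N\zeta_i,\qquad \alpha=|c+S|^2,\qquad \beta=\prod_{i=1}^Nb_i .$$
On the right, $\beta$ is obtained by performing the rounds in succession.

On the left, $\alpha$ is obtained by congruences, which we describe through their action on vectors. Begin with $1\mapsto(1,c)$. Before the $i$th round, apply $(t,w)\mapsto(t,w,t)$. During the round, use $I_2\oplus g$ in place of each $g$; this produces $(t,w,\zeta_it)$. After the round, apply $(t,w,v)\mapsto(t,w+N^{-1/2}v)$. At the end, apply $(t,w)\mapsto w$. Each additional fixed congruence is paired with the identity map on the right. The orders on the left are at most $22$, so (a) and (b) hold.

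Expand $\mathbf E[S^j\bar S^{\,l}\beta]$ for $j,l\le p$. By (4.2), a term vanishes unless each $\zeta_i$ occurs as often as $\bar\zeta_i$. In particular, we need $j=l$. In that case, $j!\,N(N-1)\cdots(N-j+1)$ of the surviving terms involve $j$ distinct indices, and each contributes $N^{-j}\sigma^j$. The other terms contribute $O(1/N)$ in total. Therefore
$$\lim_{N\to\infty}\mathbf E[\alpha^p\beta]=\sum_{j=0}^p\binom pj^2j!\,\sigma^jc^{2(p-j)}=p!\,\sigma^p\,\ell_p\big(c^2/|\sigma|\big),$$
where $\ell_p(x)=\sum_{i=0}^p\binom pi(-x)^i/i!$ is the Laguerre polynomial. This polynomial has $p\ge1$ simple positive zeros [18], so it takes both signs on $(0,\infty)$. Choose $c$ to make the limit negative, and then choose $N$ large. ∎

## 5. The Z-property on spectrahedral shadows

A transformation $L$ is *Lyapunov-like* on $K$ if both $L$ and $-L$ belong to $\mathbf Z(K)$.

**Proposition 5.1.** *Let $d,s\ge2$, and suppose that $\mathcal H_+^{44s+40}$ is a retract of $\mathcal C$. Regard $\mathbb R^s_+$ as a further retract, through the first $s$ diagonal entries. Let $\mathcal M$ be a shadow cone of forms of degree $d$ that is projection invariant over $\mathcal C$, and put $\mathcal M_0=\mathcal M|_{\mathbb R^s_+}$.*

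*Then $D_A$ is Lyapunov-like on $\mathcal M_0$ for every $A\in\mathbb R^{s\times s}$. Consequently, $h\circ G\in\mathcal M_0$ whenever $h\in\mathcal M_0$ and $G\in\mathbb R^{s\times s}$ satisfies $\det G\ge0$.*

*Proof.* Put $k=22s+20$. By Proposition 2.2, Theorem 3.1 applies to $\mathcal N=\mathcal M|_{\mathcal H^k_+}$. Let $\iota$ and $\pi$ be the diagonal retraction maps between $\mathbb R^s$ and $\mathcal H^k$.

Fix $i,j\le s$ and $\varepsilon>0$. Split $\mathbb C^k$ into $s$ blocks of order $22$ and one of order $20$. We define maps $T_0,\dots,T_{L+1}$ on $\mathcal H^k$, using Theorem 4.3.

- Writing $y=\pi(Z)$, let $T_0(Z)=y_1E_{11}\oplus\cdots\oplus y_sE_{11}\oplus\varepsilon y_jE_{11}$.
- If $\Phi_l$ and $\Psi_l$ are fixed positive maps, let $T_l$ delete the off-diagonal blocks, apply $\Phi_l$ to each of the first $s$ diagonal blocks, and apply $\Psi_l$ to the last.
- If $\Phi_l=\mathrm{Ad}_{g(z_l)}$ and $\Psi_l=\mathrm{Ad}_{g'(z_l)}$, let $T_l$ be congruence by $g(z_l)\oplus\cdots\oplus g(z_l)\oplus g'(z_l)$.
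- If the diagonal blocks of $Z$ have traces $t_1,\dots,t_{s+1}$, let $T_{L+1}(Z)=\iota\big((t_1,\dots,t_s)+t_{s+1}e_i\big)$.

Each of these is either a fixed positive map or a congruence by an affine matrix function. Their composition satisfies
$$\pi T_{L+1}\cdots T_0\,\iota(y)=\alpha y+\varepsilon\beta y_je_i .$$

Let $h\in\mathcal M_0$, so that $h\circ\pi\in\mathcal N$. Apply Theorem 3.1 successively to $T_{L+1},T_L,\dots,T_0$, and then restrict along $\iota$. We find that $\mathcal M_0$ contains the form
$$h_\varepsilon(y)=\mathbf E\big[h(\alpha y+\varepsilon\beta y_je_i)\big]=\mathbf E[\alpha^d]\,h(y)+\varepsilon\,\mathbf E[\alpha^{d-1}\beta]\,(D_{E_{ij}}h)(y)+O(\varepsilon^2).$$

Suppose that $\lambda\in\mathcal M_0^*$ and $\lambda(h)=0$. Divide $\lambda(h_\varepsilon)\ge0$ by $\varepsilon$ and let $\varepsilon\downarrow0$. Theorem 4.3(c) gives
$$\lambda(D_{E_{ij}}h)\le0 .$$
On the other hand, Theorem 3.1(a), applied to $\iota(I+\varepsilon E_{ij})\pi$, shows that $h\circ(I+\varepsilon E_{ij})\in\mathcal M_0$. This gives the reverse inequality. By linearity, $\lambda(D_Ah)=0$ for every $A$.

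By Proposition 2.1, $\mathcal M_0$ is invariant under composition with every $e^A$. These matrices generate the group of matrices with positive determinant, whose closure is $\{G:\det G\ge0\}$. ∎

We can now prove the main theorem.

**Theorem 5.2.** *Let $\mathcal C\subseteq\mathbb R^n$ be a proper cone having $\mathcal H^{128}_+$ as a retract, and let $d\ge2$. Suppose that $\mathcal M\subseteq\mathcal F_d(\mathbb R^n)$ is a shadow cone and*
$$-D_B\in\mathbf Z(\mathcal M)\qquad\text{for all }B\in\Pi(\mathcal C).\tag{5.1}$$
*Then one of the following holds:*

(a) *$\mathcal M=\{0\}$ or $\mathcal M=\mathcal F_d(\mathbb R^n)$.*

(b) *The degree $d$ is even, and one of the cones $\pm\mathcal M$ contains all $d$th powers of linear forms and consists of forms that are nonnegative on all of $\mathbb R^n$.*

*In particular, this conclusion holds if $D_A\in\mathbf Z(\mathcal M)$ for all $A\in\mathbf Z(\mathcal C)$.*

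*Proof.* The last assertion follows from $-\Pi(\mathcal C)\subseteq\mathbf Z(\mathcal C)$. Let
$$\mathcal G=\{T\in\mathbb R^{n\times n}:f\circ T\in\mathcal M\text{ for all }f\in\mathcal M\}.$$
This is a closed semigroup, and it is closed under multiplication by positive scalars. We shall show that it contains every matrix of rank one.

By (5.1) and Proposition 2.1, $e^B\in\mathcal G$ for all $B\in\Pi(\mathcal C)$. Since $\mathcal C$ is proper, the cone $\Pi(\mathcal C)$ has interior points arbitrarily close to zero. Thus $\mathcal G$ has nonempty interior. If $P$ is a positive idempotent, then $e^{-t}e^{tP}\to P$ as $t\to\infty$, so $P\in\mathcal G$.

Proposition 5.1 therefore applies with $s=2$. It provides linear maps $\iota:\mathbb R^2\to\mathbb R^n$ and $\pi:\mathbb R^n\to\mathbb R^2$, both of rank two, such that
$$\iota\,y\eta^T\pi\in\mathcal G\qquad\text{for all }y,\eta\in\mathbb R^2.\tag{5.2}$$

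Let $u\in\mathbb R^n$. Choose a two-dimensional subspace $U$ that contains $u$ and meets the interior of $\mathcal C$. The cone $U\cap\mathcal C$ is generated by a basis $c_1,c_2$ of $U$. By Krein's extension theorem, the two coordinate functionals extend to elements $v_1,v_2$ of $\mathcal C^*$. Hence $P=c_1v_1^T+c_2v_2^T$ is a positive idempotent with range $U$.

For a generic matrix $T$, the map $PT\iota$ has rank two. Since $\mathcal G$ has interior, we can choose such a $T$ in $\mathcal G$. Then $u=PT\iota y$ for some $y\in\mathbb R^2$.

Now let $w\in\mathbb R^n$. The same construction for $\mathcal C^*$ gives an idempotent $P'\in\Pi(\mathcal C)$ of rank two whose row space contains $w^T$. Choose $T'\in\mathcal G$ such that $\pi T'P'$ has rank two. Then $w^T=\eta^T\pi T'P'$ for some $\eta\in\mathbb R^2$. By (5.2),
$$uw^T=PT(\iota\,y\eta^T\pi)T'P'\in\mathcal G .$$

It follows that the form $x\mapsto f(u)(w^Tx)^d$ belongs to $\mathcal M$ for all $f\in\mathcal M$ and all $u,w$. If some element of $\mathcal M$ takes a positive value, then $\mathcal M$ contains all $d$th powers of linear forms. If some element takes a negative value, then $\mathcal M$ contains their negatives. Since the $d$th powers span $\mathcal F_d(\mathbb R^n)$, the occurrence of both signs forces $\mathcal M=\mathcal F_d(\mathbb R^n)$. If exactly one sign occurs, then $d$ is even and (b) holds. If neither occurs, then $\mathcal M=\{0\}$. ∎

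**Theorem 5.3.** *Let $\mathcal C\subseteq\mathbb R^n$ be a proper cone having $\mathcal H^{128}_+$ as a retract. For a shadow cone $\mathcal M\subseteq\mathcal S^n$, the following are equivalent:*

(a) *$L_{A^T}\in\mathbf Z(\mathcal M)$ for all $A\in\mathbf Z(\mathcal C)$.*

(b) *$S_{A^T}\in\mathbf Z(\mathcal M)$ for all $A\in\Pi(\mathcal C)$.*

(c) *$L_A\in\mathbf Z(\mathcal M)$ for all $A\in\mathbf Z(\mathcal C)$.*

(d) *$S_A\in\mathbf Z(\mathcal M)$ for all $A\in\Pi(\mathcal C)$.*

(e) *$\mathcal M$ is one of $\{0\}$, $\mathcal S^n_+$, $-\mathcal S^n_+$, $\mathcal S^n$.*

*Proof.* Every Lyapunov or Stein transformation has the $\mathbf Z$-property on $\mathcal S^n_+$ (see [8]), and hence on all four cones in (e).

Nonnegative quadratic forms are sums of squares of linear forms, so Theorem 5.2 with $d=2$ shows that (5.1) implies (e). Statement (a) implies (5.1). So does (b), because $\mathbf Z(\mathcal M)$ is a closed cone and
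$$\varepsilon^{-1}S_{(I+\varepsilon B)^T}\to-L_{B^T}\qquad(\varepsilon\downarrow0).$$
Finally, (c) and (d) are statements (a) and (b) for the shadow cone $\mathcal M^*$, and the list in (e) is closed under duality. ∎

**Corollary 5.4.** *Let $\mathcal C$ be as in Theorem 5.3, and let $\mathcal M\subseteq\mathcal E$ be a shadow cone with nonempty interior, other than $\mathcal S^n_+$. Then there are a positive stable $A\in\mathbf Z(\mathcal C)$ and an interior point $Y$ of $\mathcal M$ such that the solution of $A^TX+XA=Y$ lies outside $\mathcal M$.*

*Proof.* Suppose not, and let $B\in\Pi(\mathcal C)$. For small $t>0$, the matrix $A=\frac12I-tB$ is positive stable and belongs to $\mathbf Z(\mathcal C)$. Thus $(\mathrm{id}-tL_{B^T})^{-1}$ maps the interior of $\mathcal M$, and hence all of $\mathcal M$, into $\mathcal M$. The same is then true of
$$e^{tL_{B^T}}=\lim_{N\to\infty}\big(\mathrm{id}-\tfrac tNL_{B^T}\big)^{-N}\qquad(t\ge0).$$
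So (5.1) holds, and $\mathcal M$ is one of the cones in Theorem 5.3(e). The hypotheses exclude all four. ∎

**Example 5.5.** Some assumption on $\mathcal C$ is necessary. Let $\mathcal C\subseteq\mathbb R^n$ be a proper polyhedral cone with $n\ge2$, and let $v_1,\dots,v_r$ generate $\mathcal C^*$. Then
$$\mathcal M=\mathcal S^n_++\operatorname{cone}\{v_iv_j^T+v_jv_i^T:1\le i,j\le r\}$$
is a shadow cone with $\mathcal S^n_+\subsetneq\mathcal M\subseteq\mathcal E$. It is invariant under $X\mapsto T^TXT$ for $T\in\Pi(\mathcal C)$, so it satisfies (1.1). For the Lorentz cone, $\mathcal E$ itself is a shadow cone [12].

## 6. Systems of semidefinite certificates

Let $\mathfrak C$ be a class of proper cones containing $\mathcal S^m_+$ for every $m$. An *intrinsic system of degree $d$* assigns to each $\mathcal C\in\mathfrak C$ a convex cone $\mathcal M(\mathcal C)$ of forms of degree $d$ such that:

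- $\mathcal M(\mathcal C)$ is a spectrahedral shadow, and its elements are nonnegative on $\mathcal C$.
- If $\mathcal C,\mathcal C'\in\mathfrak C$, $f\in\mathcal M(\mathcal C)$, and $T$ is linear with $T(\mathcal C')\subseteq\mathcal C$, then $f\circ T\in\mathcal M(\mathcal C')$.

When $\mathfrak C$ consists of shadow cones, $\mathcal M(\mathcal C)=\mathcal C^*$ is an intrinsic system of degree one. In even degree, the sums of squares form an intrinsic system that ignores $\mathcal C$. The next result says that it is the largest one.

**Theorem 6.1.** *In an intrinsic system of degree $d\ge2$, every element of every $\mathcal M(\mathcal C)$ is a sum of squares of forms. In particular, the system is zero when $d$ is odd.*

*Proof.* Taking closures, we may assume that each $\mathcal M(\mathcal C)$ is a shadow cone. Let $f\in\mathcal M(\mathcal C)$, where $\mathcal C\subseteq\mathbb R^n$, and choose a basis $c_1,\dots,c_n$ contained in $\mathcal C$. Put $s=n+1$ and $K=\mathcal S_+^{88s+80}$. Proposition 5.1 applies to $\mathcal M(K)$. Let $\mathcal M_0$ be its restriction to $\mathbb R^s_+$, with retraction map $\pi$.

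Define $h(y_1,\dots,y_s)=f(y_1c_1+\dots+y_nc_n)$. The form $h\circ\pi$ is the composition of $f$ with a positive map from $K$ to $\mathcal C$. Hence $h\in\mathcal M_0$.

The elements of $\mathcal M_0$ are nonnegative on $\mathbb R^s_+$. Matrices of positive determinant preserve $\mathcal M_0$ and act transitively on $\mathbb R^s\setminus\{0\}$, so these elements are nonnegative on $\mathbb R^s$.

Setting $y_s=1$ now gives a spectrahedral shadow of nonnegative polynomials on $\mathbb R^n$. The substitutions $y_i\mapsto y_i-a_iy_s$ for $i\le n$ have determinant one, so this set contains every translate of the form $f(y_1c_1+\dots+y_nc_n)$. Proposition 2.3 completes the proof. ∎

Theorem 5.2 also shows that large semidefinite cones have no semidefinite representable tensor product that respects positive maps. The case of the smallest tensor product, the separable cone, is covered by Fawzi's theorem [7].

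**Corollary 6.2.** *Let $m\ge128$. Suppose that a convex cone $\mathcal T\subseteq\mathcal H^m\otimes\mathcal H^m$ lies between $\operatorname{cone}\{X\otimes Y:X,Y\in\mathcal H^m_+\}$ and the dual of that cone. If $(\Psi\otimes\Psi)(\mathcal T)\subseteq\mathcal T$ for every positive map $\Psi$ on $\mathcal H^m$, then $\mathcal T$ is not a spectrahedral shadow.*

*Proof.* Otherwise, the closure of $\{X\mapsto\langle T,X\otimes X\rangle:T\in\mathcal T\}$ is a shadow cone of quadratic forms satisfying (5.1) for $\mathcal C=\mathcal H^m_+$. Its elements are nonnegative on $\mathcal H^m_+$, and it contains the indefinite form $X_{11}X_{22}$. This contradicts Theorem 5.2. ∎

Practical relaxations avoid Theorem 6.1 by using a particular matrix inequality that describes the cone. Consider the cone $\mathcal R_m$ of quadratic forms
$$X\mapsto q(X)+\langle R,X\otimes X\rangle\qquad(X\in\mathcal S^m),$$
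where $q$ is a positive semidefinite quadratic form and $R\in\mathcal S^{m^2}_+$. The second term expresses the Kronecker product constraint of [1].

**Theorem 6.3.** *For each $m\ge1$, let $\mathcal M_m\subseteq\mathcal F_2(\mathcal S^m)$ be a shadow cone of forms that are nonnegative on $\mathcal S^m_+$. Suppose that $f\circ\Psi\in\mathcal M_l$ whenever $f\in\mathcal M_m$ and $\Psi(X)=\sum_aG_aXG_a^T$ with $G_a\in\mathbb R^{m\times l}$. Then $\mathcal M_m\subseteq\mathcal R_m$ for all $m$. The cones $\mathcal R_m$ themselves satisfy these hypotheses.*

*Proof.* If $q(X)+\langle R,X\otimes X\rangle$ vanishes identically, evaluation at $X=I$ gives $R=0$, and then $q=0$. Thus $\mathcal R_m$ is the image of a closed cone under a linear map whose kernel meets that cone only at zero. So $\mathcal R_m$ is closed. Its other asserted properties are immediate.

Let $f\in\mathcal M_m$ and $s\ge1$. For $v=(v_1,\dots,v_s)\in\mathbb R^{ms}$, put $p(v)=f(\sum_av_av_a^T)$. The polynomials
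$$v\mapsto F\big((1,v)(1,v)^T\big),\qquad F\in\mathcal M_{ms+1},$$
are nonnegative and form a spectrahedral shadow. Taking $G_a(t,v)=v_a-tw_a$ shows that every translate $p(v-w)$ is among them. By Proposition 2.3, $p$ is a sum of squares $(v^TNv)^2$ with $N$ symmetric.

For $X\succeq0$, let $v_1,\dots,v_s$ be independent centered Gaussian vectors with covariance $X/s$. If $N$ has blocks $N_{ab}$, the mean of $(v^TNv)^2$ is
$$s^{-2}\Big(\sum_a\operatorname{tr}(N_{aa}X)\Big)^2+2s^{-2}\sum_{a,b}\operatorname{vec}(N_{ab})^T(X\otimes X)\operatorname{vec}(N_{ab}).$$
As a form in $X$, this belongs to $\mathcal R_m$. Hence so does the mean of $p(v)$, which is
$$(1-s^{-1})f(X)+s^{-1}f_1(X).$$
Here $f_1(X)$ is the mean of $f(\xi\xi^T)$ for a centered Gaussian vector $\xi$ with covariance $X$, and it does not depend on $s$. Letting $s\to\infty$ gives $f\in\mathcal R_m$. ∎

**A concluding remark.** The orders $128$ and $256$ do not depend on the degree $d$, and we have not tried to minimize them. The cone $\mathcal S^2_+$ is a Lorentz cone, so Theorem 5.3 fails for it. We do not know the least $m$ for which the conclusion of that theorem holds with $\mathcal C=\mathcal S^m_+$.
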